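\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vx}{\bm{x}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Two-Way Breeding Achieves the Hashing Bound of Pauli Channels
with $O(n(\log^*n)^2)$ Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total number of quantum and Boolean gates needed to reach the
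hashing bound of a qubit Pauli channel when classical messages may be sent in
both directions.  For every error distribution $P$ of entropy $H(P)<1$ and all
large $n$, we prove that $n$ channel uses yield $n(1-H(P))-O(n^{2/5})$ Bell
pairs on average, with block-error probability at most $n^{-2}$, by a circuit
of at most $Cn(\log^*n)^2$ gates.  The constant $C$ is absolute, the count
includes all decoding and routing, and no entanglement is shared in advance.
At fixed error probability the protocol attains the normal approximation of
hashing, which is second-order optimal for the dephasing channel.  The
underlying classical theorem identifies $n$ Bernoulli$(p)$ bits from at most
$nh(p)+n^{2/5}$ adaptive parities on average, with a circuit of the same order
of size.  Its proof uses an entropy-preserving recursion that shrinks the
number of undecided bits geometrically without storing a likelihood.  Gates
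are noiseless, connectivity is unrestricted, and the circuits may depend on
$P$ and $n$.  The one-way problem remains open.
\end{abstract}

\section{Introduction}

The breeding and hashing protocols distill $1-H(P)$ Bell pairs per use of a
Pauli channel by measuring random parities of the error
\cite{Breeding,BDSW}.  Their decoders search an exponentially large set.
Sparse-graph coding seeks the same rate at a bounded cost per symbol.  On the
binary erasure channel this goal is met: capacity can be approached with
encoding and decoding work per bit that is independent of the gap \cite{PSU}.
On other symmetric channels, Hsu--Anastasopoulos (HA) codes keep the size of
the graph bounded per bit under maximum-likelihood decoding \cite{HA}.

Kasai \cite{KasaiCSS} pursued this program for Calderbank--Shor--Steane (CSS)
codes.  For spatially coupled MacKay--Neal (MN) and HA constituents of equal
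rate and degree at most $60$, he proved that density evolution (DE) converges
up to the quantum-erasure hashing bound.  That result assumes an ideal seed
and does not treat block error.  It also benefits from a special feature of
erasures: a message is either certain or exactly unbiased, and it changes only
once.  For general noise, bounded degrees are known to suffice for coupled MN
codes under belief propagation \cite{KasaiBMS} and for CSS codes under
separate maximum-likelihood decoding \cite{MAP}.  These theorems do not bound
the decoding work uniformly as the gap closes.  The linear-size quantum codes
of \cite{Wills} correct a small constant fraction of errors and are not
designed to reach the hashing bound.

The best earlier bounds known to us on the total work at a vanishing gap come
from polar codes \cite{Arikan}, which have quantum versions for Pauli channels
\cite{RDR}.  They use $O(n\log n)$ operations on real likelihoods.
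Classically, pruning reduces this to $O(n\log\log n)$ such operations
\cite{WD}, and large kernels reduce the redundancy to $n^{1/2+\eta}$ for any
$\eta>0$ \cite{GRY}.  In a Boolean circuit, each real operation has a further
cost that grows with the precision.  The optimal coefficient of $\sqrt n$ is
known for the dephasing channel \cite{TBR} and for secret-key agreement
\cite{HTW}, but the achievability proofs use exhaustive search.

We show that two-way classical communication removes almost all of this cost.
For every qubit Pauli channel with $H(P)<1$ and all large $n$,
Theorem~\ref{thm:main} gives a protocol with $O(n(\log^*n)^2)$ gates in total,
block-error probability at most $n^{-2}$, and mean yield
$n(1-H(P))-O(n^{2/5})$.  Thus a gap $\epsilon$ in the mean rate costs
$O((\log^*(1/\epsilon))^2)$ gates per channel use.  The seed of perfect pairs
that breeding needs is made from the channel and is charged to both the yield
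and the gate count.  Proposition~\ref{prop:second} derives the second-order
rate, which is optimal for dephasing.  We know of no earlier polynomial-size
protocol with that rate.

The result falls short of a bounded-cost quantum code in two ways: it uses
interaction, and the cost per qubit still grows, although only as
$(\log^*n)^2$.  The polar results above need no interaction.  Moreover,
two-way protocols can exceed the hashing bound on many channels
\cite{VV,HDD}, so we claim optimality of the yield only for dephasing.  The
number of parities used to identify the error is optimal up to $O(n^{2/5})$
for every $P$.

The proof groups together bits that have exactly the same conditional law, so
that likelihoods are built into the wiring.  If two such bits have odd parity,
either one is exactly unbiased and can be measured without loss.  This is the
step of the von Neumann--Peres extractor \cite{Peres}.  It also appears in
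Cascade \cite{Cascade} and, together with staged extraction of parities, in
the two-way breeding protocols of \cite{VV,HDD}.  By itself it makes little
progress on nearly certain bits.  We add a step that reduces their error
probability exponentially and loses no entropy.  After $O(\log\log n)$ rounds
of the combined reduction, only an $O(\log^{-6}n)$ fraction of the bits
remains, and explicit likelihoods become affordable.  The remainder is treated
by a large-kernel potential argument in the manner of \cite{GRY}.  A stopping
rule of the kind used in variable-length feedback coding \cite{PPV} brings its
redundancy below $\sqrt n$.

\section{Parity Circuits and Pauli Channel Models}\label{sec:model}

This section fixes the cost model and reduces distillation to a classical
identification problem.  Logarithms have base two, $h$ is the binary entropy
function, and $\log^*n$ is the number of times the logarithm must be applied
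to $n$ to obtain a value at most one.  Implied constants are absolute unless a
subscript shows a dependence.

A Pauli channel applies $X^aZ^b$, where $(a,b)$ has distribution $P$ on
$\F_2^2$.  Alice prepares $n$ perfect pairs $(\ket{00}+\ket{11})/\sqrt2$ and
sends one half of each to Bob.  Write the error as $\ve=(\ve_X,\ve_Z)$, and put
\[
 \imath(\ve)=-\sum_{i=1}^n\log P(e_{X,i},e_{Z,i}).
\]
This variable has mean $nH(P)$.  Its variance is denoted by $nV(P)$.

A protocol is a fixed circuit.  Its gates are preparations of $\ket0$,
computational-basis measurements, local one- and two-qubit Clifford gates,
two-input Boolean gates, and transmissions of one classical bit.  A quantum
gate may be conditioned on one classical bit, and it is counted whether or not
it fires.  Gates are noiseless and may join any wires of one party.  There is
no unit-cost arithmetic, table lookup, or random access.

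\begin{definition}[Parity circuit]\label{def:circuit}
A parity circuit has \emph{hidden} and \emph{public} binary wires.  Hidden
wires other than the inputs start at zero.  With $x,y$ distinct hidden wires
and $c$ a public wire or a constant, the allowed gates are
\begin{enumerate}
\item a two-input Boolean gate on public wires;
\item the updates $y\leftarrow y+cx$ and $y\leftarrow y+c$;
\item a \emph{read gate}, which produces the public bit $cx$.
\end{enumerate}
A read is \emph{executed} if $c=1$, and $R$ denotes the number of executed
reads.  The size is the total number of gates.  A \emph{Pauli parity circuit}
is a parity circuit with hidden input $\ve_X$, followed by one with hidden
input $\ve_Z$.  The two parts share their public wires only.
\end{definition}

The next proposition is the breeding measurement of \cite{Breeding} in circuit
form.

\begin{proposition}[Breeding]\label{prop:breeding}
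Take a Pauli parity circuit of size $S$, and assign one perfect pair to each
read gate.  With $O(S+n)$ gates, Alice and Bob can evaluate all its public
wires on the error of $n$ noisy pairs.  Only the pairs assigned to executed
reads are consumed.  If the circuit outputs $\ve$ correctly, the $n$ noisy
pairs end perfect.
\end{proposition}

\begin{proof}
For fixed $\ve$, the noisy pairs are proportional to
$\sum_{\vx}(-1)^{\ve_Z\cdot\vx}\ket{\vx}\ket{\vx+\ve_X}$.  Represent a hidden
wire by one qubit of each party, using $\ket0\ket0$ for an auxiliary wire.
The value of the wire is the sum of the two computational-basis values.  It is
the same in every term of the superposition.

Both parties evaluate the public gates.  For $y\leftarrow y+cx$ both apply a
conditioned CNOT, and for $y\leftarrow y+c$ Bob applies a conditioned $X$.
For an executed read of a wire with value $z$, both apply a CNOT from that
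wire to the assigned pair.  This pair becomes proportional to
$\sum_r\ket r\ket{r+z}$ and so is unentangled with the data.  Measuring it and
exchanging the outcomes gives $z$.

After the first part, the hidden updates are undone in reverse order using the
stored controls.  Hadamard gates on both sides exchange $\ve_X$ and $\ve_Z$,
up to a phase, and the second part is run and undone in the same way.
Finally, Bob applies the Pauli correction indicated by the output.
\end{proof}

A bound on the mean number of reads also controls its fluctuations.

\begin{proposition}[Reads and self-information]\label{prop:kraft}
Suppose that a Pauli parity circuit outputs $\ve$ with error probability
$\delta$ and that $\E R\leq nH(P)+\Delta$.  Then
\[
 \E R\geq nH(P)-O(1+n\sqrt\delta),\qquad
 \E|R-\imath(\ve)|\leq\Delta+O(1+n\sqrt\delta).
\]
\end{proposition}

\begin{proof}
The answers to the executed reads determine all public wires.  The possible
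answer strings are prefix-free, and correctly decoded errors have distinct
strings.  Kraft's inequality gives
\[
 \Pr[\text{output correct},\ \imath(\ve)-R\geq t]\leq2^{-t}.
\]
Since $\E\,\imath(\ve)^2=O(n^2)$, the Cauchy--Schwarz inequality on the
failure event yields $\E(\imath(\ve)-R)_+=O(1+n\sqrt\delta)$.  Both claims
follow, the second from $|z|=z+2(-z)_+$.
\end{proof}

\section{Density Evolution for Adaptive Parity Measurements}\label{sec:de}

Our circuits replace one list of independent hidden bits by several shorter
lists and identify these recursively.  This section describes the laws and the
lengths of the lists.  Their gate cost is considered later.

\begin{definition}[Source]
A source $W$ is a finitely supported distribution on $[0,1]$.  An \emph{item}
from $W$ consists of a public label $p\sim W$ and a hidden bit that equals one
with probability $p$.  Put
\[
 H(W)=\E h(p),\qquad I(W)=1-H(W),\qquad Z(W)=\E\,2\sqrt{p(1-p)}.
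\]
The point mass at $p$ is written $\Ber(p)$.  Its label need not be stored.
\end{definition}

Reading an item wastes $I(W)$ bits on average.  Guessing its more likely value
fails with probability at most $Z(W)$.

\begin{definition}[Step]\label{def:step}
A step on $W$ has a block length $b\geq2$ and an injective linear map
$G:\F_2^b\to\F_2^r$.  For a block of $b$ independent items with labels $\vp$
and hidden bits $\vx$, put
\[
 Y=G\vx,\qquad \theta_t=\Pr[Y_t=1\mid\vp,Y_{<t}].
\]
For each $1\leq t\leq r$, the step partitions the histories $(\vp,Y_{<t})$
into \emph{classes}.  A class $c$ of probability $\pi_c>0$ has
\emph{relative weight} $\pi_c/b$.  Its source $W_c$ is the conditional law of
$\theta_t$ given the class.
\end{definition}

Because $G$ is injective, the chain rule gives
\begin{equation}
 \sum_c\frac{\pi_c}{b}H(W_c)=H(W).\label{eq:conservation}
\end{equation}

To apply a step to $M$ items, form $\lfloor M/b\rfloor$ blocks and read the
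fewer than $b$ leftover items.  For each class $c$, pass the items
$(\theta_t,Y_t)$ of the blocks in that class to a recursive call.  A call is
made after the calls that determine its histories.  Once all answers have
returned, $\vx$ is computed publicly from $Y$.  We impose an \emph{ordering
condition}: the order of the list passed to $c$ depends only on which blocks
are selected and on the contents of the unselected blocks.

\begin{definition}[Admissible DE tree]\label{def:tree}
Fix $n$ and put $B=\lceil\log^2n\rceil$.  A DE tree is a finite rooted tree in
which each node $v$ has a weight $0<\omega_v\leq1$ and a source $W_v$.  An
internal node carries a step of block length $b_v$.  Its children are the
classes $c$, with weights $\omega_v\pi_c/b_v$ and sources $W_c$.  The
following modifications are allowed.
\begin{enumerate}
\item A node may complement its hidden bits and replace each label $p$ by
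$1-p$.
\item A node may round its labels to multiples of $2^{-B}$.  Its source is
then the law of the rounded label.
\item A step may omit a set of classes that a block meets with probability at
most $n^{-20}$.
\end{enumerate}
The tree is \emph{admissible} if it has at most $n^{0.395}$ nodes, its depth
and block lengths are at most $n^{0.001}$, and every leaf is of one of two
kinds.  A \emph{read leaf} has $\omega_vI(W_v)\leq1/n$ and reads all its
items.  A \emph{guess leaf} has $Z(W_v)\leq n^{-20}$ and guesses them.
\end{definition}

The \emph{ideal run} of a tree is the following random process.  The root, of
weight $\omega$ and source $W$, receives $\Bin(n,\omega)$ independent items.
Each internal node forms its children's lists from the true values of $Y$,
whatever the children return.  When a label is rounded, the child's copy of
the hidden bit is altered independently, with probability at most $2^{-B}$, so
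that it has exactly the rounded law.  Let $M_v$ be the length of the list at
$v$.

\begin{theorem}[Finite-length DE]\label{thm:de}
For all sufficiently large $n$, the ideal run of every admissible tree has the
following properties.
\begin{enumerate}
\item Except with probability $n^{-17}$, no bit is altered, no block meets an
omitted class, every guess is correct, and
\begin{equation}
 M_v\leq\omega_vn+n^{0.55}\qquad\text{for all }v.\label{eq:capacity}
\end{equation}
This event can be taken to include up to $n$ further bounds of the following
form: at most $(\omega_v\pi/b_v)n+n^{0.55}$ blocks at $v$ have a prescribed
property of probability $\pi$.
\item The read leaves satisfy
$n\sum_{v\ \mathrm{read}}\omega_v\leq\omega nH(W)+2n^{0.395}$.
\item The mean number of reads is at most $\omega nH(W)+n^{2/5}/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show by induction that, given $M_v$, the items at $v$ are independent items
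from $W_v$.  Condition on the set of blocks selected by a child $c$ and on the
contents of all other blocks.  The ordering condition fixes the order of the
selected blocks.  They are independent, and each has the block law conditioned
on $c$.  This proves the induction step.  It also shows that $M_c$ is
conditionally $\Bin(\lfloor M_v/b_v\rfloor,\pi_c)$, so $\E M_v\leq\omega_vn$
at every node.

Every list has length at most $n$.  By Hoeffding's inequality, each binomial
count exceeds its conditional mean by more than $n^{0.54}$ with probability at
most $\exp(-2n^{0.08})$.  If none does, a count at depth $d$ exceeds its
weight times $n$ by at most $(d+1)n^{0.54}\leq n^{0.55}$.  The other three bad
events have total probability at most $n^{1.395}(2^{-B}+2n^{-20})$.  This
proves the first claim.

Rounding changes each of $H$, $I$ and $Z$ by at most $2^{1-B/2}$.
Complementing preserves them, and omitting classes only removes terms from
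\eqref{eq:conservation}.  Hence
$n\sum_{v\ \mathrm{leaf}}\omega_vH(W_v)\leq\omega nH(W)+1$.  A read leaf has
$n\omega_v\leq n\omega_vH(W_v)+1$, which gives the second claim.  The third
follows from $\E M_v\leq\omega_vn$ and the bound $n^{0.396}$ on the total
number of leftover items.
\end{proof}

A circuit will reserve $\lfloor\omega_vn+n^{0.55}\rfloor$ slots for the list
at $v$.  The items occupy an initial segment, indicated by public flags.  An
empty slot costs gates, but it is never read.

\section{Circuit Preliminaries}\label{sec:tools}

We use two published constructions.

\paragraph{Linear-size codes \cite{Spielman}.}
There is a constant $\kappa>0$ such that, for every $b$, some linear encoder
with $b$ input bits has an XOR circuit of size $O(b)$ and maps every nonzero
input to a word of relative weight at least $\kappa$.

\paragraph{Self-routing superconcentrators \cite{Pippenger}.}
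For every $N$ there is an acyclic network with $N$ inputs, $N$ outputs and
$O(N)$ edges in which any set of inputs can be joined to any equally large set
of outputs by vertex-disjoint paths.  The paths are found by $O(N)$ finite
automata in $O(\log N)$ steps, and hence by a Boolean circuit of size
$O(N\log N)$.

\medskip
The first lemma obtains a hash by sampling a codeword, an idea used in
\cite{IKOS}.

\begin{lemma}[Hash for detecting a nonzero block]\label{lem:hash}
For any random vector $\vx\in\F_2^b$ and any $m\leq b$, there is a linear map
$A:\F_2^b\to\F_2^m$ with an XOR circuit of size $O(b)$ such that
\[
 \Pr[\vx\ne0,\ A\vx=0]\leq\exp(-\kappa m)\Pr[\vx\ne0].
\]
\end{lemma}

\begin{proof}
Select $m$ independent uniform output coordinates of the encoder above.  A
fixed nonzero input gives $m$ zeros with probability at most $(1-\kappa)^m$.
Average over $\vx$ and fix a selection that is no worse than the mean.
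\end{proof}

Moving the selected items to the front of an array is free on a random-access
machine, up to a constant per item, but not in a circuit.  Bounds of the form
$N(\log^*N)^{O(1)}$ for this task are due to Asharov, Lin and Shi \cite{ALS},
who also start from \cite{Pippenger}.  We prove the form needed here.

\begin{lemma}[Packing]\label{lem:packing}
For $N\geq2$ there are an acyclic switching network and a Boolean control
circuit, both of size $O(N\log^*N)$, with the following property.  Given marks
on any $M$ of the $N$ inputs, the control circuit joins the marked inputs to
the first $M$ outputs by vertex-disjoint paths.
\end{lemma}

\begin{proof}
Let $c(N)$ be the total size per input, and put $s=\lceil\log^2N\rceil$.
Bounded $N$ has bounded cost, so assume $s^2\leq\sqrt N$.  Pad the input to a
multiple of $s^2$ and pack each group of $s^2$ inputs recursively.  Cut the
result into chunks of $s$ wires.  In each group, all chunks but at most one
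are either full or empty.

Switch the partly filled chunk of each group into a buffer of $s$ wires.  The
buffers have $O(N/s)$ wires altogether.  Count their marks, pack them with one
superconcentrator, and cut the result into chunks.  At most one partly filled
chunk now remains.  Count the full chunks and route them to the front, using
$s$ copies of a superconcentrator on $O(N/s)$ inputs with a common control
circuit.  Switch the remaining chunk through one buffer into the next output
chunk.

Apart from the recursion, the cost is $O(N+(N/s)\log N)=O(N)$.  Therefore
\[
 c(N)\leq(1+N^{-1/2})\bigl(c(s^2)+O(1)\bigr).
\]
The recursion has depth $O(\log^*N)$.  The product of its padding factors is
bounded because $s^2\leq\sqrt N$.
\end{proof}

A switch on a hidden wire is a gate $y\leftarrow y+cx$.  Thus $N$ records of
$w$ hidden or public bits can be packed with $O(wN\log^*N)$ gates.  Public
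answers return along the same paths at the same cost.  The resulting order
depends only on the marks.

\section{Exact Reduction of Bernoulli Sources}\label{sec:exact}

This section removes all but an $O(\log^{-6}n)$ fraction of the weight without
storing any label.  A \emph{prefix step} on $\Ber(p)$ is a step in which each
prefix $u$ of $Y$ is a class by itself.  All its children are then Bernoulli
sources.

Sorting whole blocks after each bit of $Y$ would cost a factor $b$ per item.
The next lemma avoids that factor when most blocks are zero.

\begin{lemma}[Cost of a prefix step]\label{lem:prefix}
Consider a prefix step on $\Ber(p)$ with $r\leq2b$, $pb^2\leq2$ and
$b\leq\log^{13}n$.  Suppose that $G$ and a left inverse of $G$ have XOR
circuits of size $O(b)$.  Suppose also that the $k$ retained classes form a
prefix-closed set containing the all-zero prefixes.  At a node of weight
$\omega$, the step can be implemented with
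\[
 O(\omega n\log^*n)+k\,n^{0.55}\log^{O(1)}n
\]
gates, excluding recursive calls.  The implementation satisfies the ordering
condition and is valid on the event in Theorem~\ref{thm:de}(1).
\end{lemma}

\begin{proof}
Let $N$ be the number of slots.  Computing $Y$ for all blocks costs $O(N)$
gates.  So does copying the incomplete block, located from the flags, to a
buffer with $b$ read gates.

First treat the all-zero prefixes.  For $t=1,\ldots,r$, mark the blocks with
$Y_{<t}=0$.  Pack only their single bit $Y_t$, call the child, and return the
answers.  A block takes no further part in this loop after its first one.  The
loop costs $r\cdot O((N/b)\log^*n)=O(N\log^*n)$.

Next pack the blocks with $Y\ne0$, once, together with their public answers so
far.  This costs $O(N\log^*n)$.  For each retained prefix $u$, keep an array of
the nonzero blocks that begin with $u$.  If $u$ is all zero, their next bit is
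already known.  Otherwise, call child $u$ on that bit.  Then pack the blocks
into the arrays for $u0$ and $u1$, where these exist.  At the end, send all
answers back and apply the left inverse.

Size each array as in Theorem~\ref{thm:de}(1).  Since $\Pr[Y\ne0]\leq pb$, the
arrays for one prefix length have at most $\omega np$ slots in total, apart
from $n^{0.55}$ extra slots each.  There are at most $2b$ lengths, and a slot
has $O(b)$ wires.  These arrays therefore cost $O(\omega npb^2\log^*n)$ gates
plus the stated second term.

All marks presented by a selected block on its way to child $u$ are determined
by $u$.  This gives the ordering condition.
\end{proof}

We use two prefix steps, always after complementing so that $p\leq1/2$.

\paragraph{The pair step.}
Take $b=2$ and $Y=(x_1+x_2,x_2)$.  The child for $Y_1=1$ is $\Ber(1/2)$ and has
relative weight $p(1-p)$.  It is a read leaf with no waste.  The other two
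children have total relative weight $1-p(1-p)$.

\paragraph{The hash step.}
Take $b\geq4$ with $pb^2\leq1$, and put $m=\lceil\sqrt b\rceil$.  Choose $A$ by
Lemma~\ref{lem:hash} and set $Y=(A\vx,\vx)$.  Call the $b$ children with
prefixes $0^j$, $m\leq j<m+b$, \emph{quiet}.

\begin{lemma}[Children of the hash step]\label{lem:quiet}
The quiet children have total relative weight at most one, and each is
$\Ber(\theta)$ with $\theta\leq\exp(-\kappa\sqrt b)$.  The other children have
total relative weight at most $4/\sqrt b$.
\end{lemma}

\begin{proof}
Each child has relative weight at most $1/b$.  Since
$\Pr[\vx\ne0]\leq pb\leq1/2$, a quiet child satisfies
\[
 \theta\leq\frac{\Pr[\vx\ne0,\ A\vx=0]}{\Pr[\vx=0]}\leq\exp(-\kappa m).
\]
The first $m$ all-zero prefixes have relative weight at most
$m/b\leq2/\sqrt b$.  The nonzero prefixes have relative weight at most
$(m+b)\Pr[\vx\ne0]/b\leq2/b$.
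\end{proof}

The hash bits are not read directly, which would waste almost $m$ reads per
block.  They are identified recursively at the price of their entropy.  This
is why blocks of constant length cause no constant loss of rate.

\begin{proposition}[Geometric reduction]\label{prop:exact}
For all large $n$, uniformly in $p\in[0,1]$ and $0<\omega\leq1$, there is a DE
tree with root $(\omega,\Ber(p))$, depth $O(\log n)$ and $n^{o(1)}$ nodes such
that
\begin{enumerate}
\item every internal node satisfies the hypotheses of Lemma~\ref{lem:prefix};
\item the total weight of all nodes is $O(\log^*n)$;
\item every leaf is a read leaf, a guess leaf, or an \emph{open} leaf, and the
open leaves have total weight $O(\log^{-6}n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose an absolute integer $a_1\geq1024$ so large that the sequence
\[
 a_{j+1}=\lfloor\exp(\kappa\sqrt{a_j}/2)\rfloor
\]
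satisfies $a_{j+1}\geq4a_j$ for all $j$.  Put
\[
 p_0=a_1^{-2},\qquad b_*=\lceil\sqrt{\log n}\,\rceil,\qquad
 p_*=\exp(-\kappa\sqrt{b_*}),\qquad \lambda=1-p_0/2.
\]
For large $n$ we have $b_*\geq a_1$ and $p_*<p_0$.  At a node $\Ber(p)$ with
$p\leq1/2$, use the following rule.
\begin{enumerate}
\item[(a)] If $p>p_0$, apply the pair step.
\item[(b)] If $p_*<p\leq p_0$, apply the hash step with
$b=\min\{\lfloor p^{-1/2}\rfloor,b_*\}$.
\item[(c)] If $p\leq p_*$, apply the hash step with
$b=\lceil\log^{12}n\rceil$.  Make its quiet children guess leaves and its
other children open leaves.
\end{enumerate}

Consider (c) first.  Here $p\leq\exp(-\kappa\log^{1/4}n)$, so $pb^2\leq1$.  A
quiet child has $Z\leq2\exp(-\kappa\log^6n/2)\leq n^{-20}$, as required.  With
$g=\lceil\log^{4/5}n\rceil$, retain only the prefixes that arise from a block
of Hamming weight at most $g$.  A block has larger weight with probability at
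most
\[
 (pb)^g=\exp(-\Omega(\log^{21/20}n))\leq n^{-20}.
\]
The number of retained prefixes is at most $2b(b+1)^g=n^{o(1)}$.

Now divide the nodes treated by (a)--(c) into \emph{families}.  A family starts
at the root or at a nonquiet child, and contains all such nodes reached from
its start through quiet children.  The start is generation one.  By
Lemma~\ref{lem:quiet}, each generation weighs no more than the start.  The same
is true of the set of all type (c) nodes in the family.

A type (b) node in generation $j$ has $b\geq\min\{a_j,b_*\}$.  For $j=1$ this
follows from $p\leq p_0$.  If a node has $b=b_*$, its quiet children have type
(c).  Otherwise $b\geq a_j$, so its quiet children have
$\lfloor\theta^{-1/2}\rfloor\geq a_{j+1}$ or $\theta=0$.  This completes the
induction.  Let $J$ be the first index with $a_J\geq b_*$.  A family has at
most $J+1$ generations, and $J=O(\log^*n)$.

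If a family starts with (a), the new families that it creates have total
starting weight at most $1-p(1-p)\leq\lambda$ times its own.  If it starts with
(b), Lemma~\ref{lem:quiet} bounds this ratio by
\[
 \sum_{j<J}\frac4{\sqrt{a_j}}+\frac4{\sqrt{b_*}}
 \leq\frac{12}{\sqrt{a_1}}<\frac12\leq\lambda.
\]
A family starting with (c) creates none.  Hence the families with exactly $i$
ancestor families have total starting weight at most $\lambda^i$.

Put $D=\lceil6\log\log n/\log(1/\lambda)\rceil$, and turn the start of every
family with $D$ ancestor families into an open leaf.  The internal nodes have
total weight at most $(J+1)/(1-\lambda)$.  The children of a node weigh at most
twice as much as the node, which proves the second claim.  The open leaves
have weight at most
\[
 \lambda^D+\frac{4\log^{-6}n}{1-\lambda}=O(\log^{-6}n).
\]
The depth is $O(\log\log n\,\log^*n)$.  A node of type (a) or (b) has at most
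$2^{2b_*}$ children, and a path contains at most one node of type (c).  The
number of nodes is therefore at most
$2^{O(\sqrt{\log n}\,\log\log n\,\log^*n)}n^{o(1)}=n^{o(1)}$.
\end{proof}

\section{A Potential Bound for the Remaining Sources}\label{sec:potential}

At the open leaves we can afford labels and polylogarithmic work per item.
The aim is now to finish with fewer than $\sqrt n$ nodes, since each node wastes
a bounded number of reads.  Put
\[
 \alpha=0.001,\qquad\beta=0.36,\qquad\gamma=0.37,
\]
and define the potential of a node by
\begin{equation}
 U(\omega,W)=\omega^\gamma\phi(W),\qquad
 \phi(W)=\min\{Z(W)^\alpha,I(W)^\beta\}.\label{eq:potential}
\end{equation}
Call a step \emph{nonexpanding} if
$\sum_c(\pi_c/b)^\gamma\phi(W_c)\leq\phi(W)$.  We construct such a step for
every source.  Near either extreme, Ar\i kan's transform suffices.

\begin{lemma}[Extreme sources]\label{lem:extreme}
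If $\phi(W)\leq1/200$, the step $Y=(x_1+x_2,x_2)$ with a single class for each
$t$ is nonexpanding.
\end{lemma}

\begin{proof}
The children $W^-,W^+$ have relative weight $1/2$.  The relations of
\cite{Arikan} for symmetric channels give
\[
 Z(W^-)\leq2Z(W),\qquad Z(W^+)=Z(W)^2,\qquad I(W^+)\leq2I(W).
\]
The biases $1-2p$ multiply under addition of independent bits, and
\[
 \frac{(1-2p)^2}{2\ln2}\leq1-h(p)\leq(1-2p)^2.
\]
Hence $I(W^-)\leq(2\ln2)^2I(W)^2\leq2I(W)^2$.  Whichever term attains the
minimum $\phi=\phi(W)$, it follows that
\[
 2^{-\gamma}\bigl(\phi(W^-)+\phi(W^+)\bigr)\leq2^{\beta-\gamma}\phi(1+\phi).
\]
The right side is at most $\phi$, because $2^{0.01}>1.005$.
\end{proof}

For the other sources we use a long block of fixed length.  We separate the
blocks that are already almost determined from those that are not.  The latter
then produce nearly unbiased bits at almost all times.

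\begin{lemma}[A step with a stopping rule]\label{lem:stopping}
There is an absolute constant $\ell$ with the following property.  Put
$L=\lceil\log^2\ell\rceil$ and $\xi=2^{-L}$.  For an invertible
$G\in\F_2^{\ell\times\ell}$, let $\sigma\leq\ell$ be the first $t\geq0$ at
which some value of $\vx$ has probability at least $1-\xi$ given
$(\vp,Y_{\leq t})$.  At time $t$ use the two classes $\{\sigma\geq t\}$ and
$\{\sigma<t\}$.  For every source $W$, some $G$ satisfies
\[
 \sum_c(\pi_c/\ell)^\gamma\phi(W_c)\leq1/200.
\]
\end{lemma}

\begin{proof}
Both classes are determined by $(\vp,Y_{<t})$.  We choose $G$ uniformly among
invertible matrices and show that the mean of the sum tends to zero as
$\ell\to\infty$, uniformly in $W$.  Write $H=H(W)$.  Call a quantity
\emph{negligible} if it decreases faster than every power of $\ell$.

Given $\sigma<t$, the word selected at time $\sigma$ is wrong with probability
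at most $\xi$.  Thus $\E[\min\{\theta_t,1-\theta_t\}\mid\sigma<t]\leq\xi$.  By
concavity, the source of this class has $Z\leq2\sqrt\xi$ and entropy at most
$h(\xi)$.  All these classes together contribute at most
$\ell(2\sqrt\xi)^\alpha$, which is negligible.

For the class $\{\sigma\geq t\}$, let $d_t$ be the mean over $G$ of
$\pi_cI(W_c)$, that is,
\[
 d_t=\E\bigl[\mathbf1\{\sigma\geq t\}(1-h(\theta_t))\bigr].
\]
Since $\beta\leq\gamma$, Jensen's inequality bounds the mean contribution of
this class by $\ell^{-\gamma}d_t^\beta$.

Let $\mu$ be the law of $\vx$ given $\vp$, and put $T=-\log\mu(\vx)$, so that
$\E T=\ell H$.  Fix $\vp$ and $\vx$.  Any other word agrees with $\vx$ on the
first $t$ parities with probability at most $2^{-t}$.  If the total mass of
the agreeing other words is at most $\xi\mu(\vx)$, then $\sigma\leq t$.
Markov's inequality gives
\begin{equation}
 \Pr_G[\sigma>t\mid\vp,\vx]\leq2^{T+L-t}.\label{eq:stop-tail}
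\end{equation}
Summing over $t$ yields $\E\sigma\leq\ell H+L+3$.  The chain rule now gives
\begin{equation}
 \sum_td_t
 =\E\sigma-\ell H+\sum_t\E\bigl[\mathbf1\{\sigma<t\}h(\theta_t)\bigr]
 \leq L+3+\ell h(\xi)\leq L+4\label{eq:total-waste}
\end{equation}
for large $\ell$.

It remains to confine this sum to a short window.  The variable $T$ is a sum
of $\ell$ independent nonnegative variables $T_i$ with
$\E2^{T_i/2}\leq\sqrt2$.  They are subexponential with an absolute constant.
With $w=L\sqrt\ell$, Bernstein's inequality gives
$\Pr[|T-\ell H|>w]\leq2\exp(-\Omega(L^2))$, which is negligible.  For
$t>\ell H+3w$, it follows from \eqref{eq:stop-tail} that
$d_t\leq\Pr[\sigma\geq t]$ is negligible.

For $t<\ell H-3w$, note that the mass of all words agreeing with $\vx$ on $t$
parities has mean at most $2^{-T}+2^{-t}$ over $G$.  By Jensen's inequality,
\[
 d_t\leq t-H(Y_{\leq t}\mid\vp,G)\leq\E\log(1+2^{t-T})
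 \leq(\ell+1)\Pr[T<\ell H-w]+2^{1-2w}.
\]
This is also negligible.  At most $6w+1$ times remain.  By concavity and
\eqref{eq:total-waste}, their contribution is at most
\[
 \ell^{-\gamma}(6w+1)^{1-\beta}(L+4)^\beta=O(\ell^{-0.05}\log^2\ell).
\]
The mean of the whole sum therefore tends to zero.
\end{proof}

\begin{proposition}[Completion of an open leaf]\label{prop:completion}
For all large $n$, every node $(\omega,W)$ with rounded labels is the root of a
DE tree with $O(n^{0.39}\log n)$ nodes and depth at most $\log n+1$, whose
leaves are read or guess leaves.  The total weight of this tree is
$O(\omega\log n)$.  Each node needs $O(\log^4n)$ gates per slot, and the
ordering condition holds.
\end{proposition}

\begin{proof}
Make a node a leaf as soon as it satisfies one of the two leaf conditions in
Definition~\ref{def:tree}.  Otherwise apply Lemma~\ref{lem:extreme} if
$\phi\leq1/200$ and Lemma~\ref{lem:stopping} if not.  Round the labels of all
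children.  Both steps are nonexpanding before rounding.  Both preserve total
weight, and each child has at most half the weight of its parent.

An internal node $v$ has $\omega_vI(W_v)>1/n$ and $Z(W_v)>n^{-20}$.  In
particular $\omega_v>1/n$, which proves the bounds on depth and total weight.
Furthermore,
\[
 \omega_v^\gamma I(W_v)^\beta\geq(\omega_vI(W_v))^\gamma>n^{-0.37},\qquad
 \omega_v^\gamma Z(W_v)^\alpha>n^{-0.39}.
\]
Thus every internal node has potential greater than $n^{-0.39}$.

There are at most $n$ internal nodes at each depth, because their weights sum
to at most one.  Rounding changes the potential of a node by at most
$(2^{1-B/2})^\alpha$, which decreases faster than every power of $n$.  The
total potential at each depth is consequently at most two.  Each depth
therefore has at most $2n^{0.39}$ internal nodes, and each of these has at most
$2\ell$ children.

For a block of bounded length, all unnormalized posterior probabilities are
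integers of $O(B)$ bits after scaling.  The class is computed exactly, and the
new label is computed and rounded, by a bounded number of arithmetic
operations of cost $O(B^2)$ each.  One packing per class costs $O(B\log^*n)$
per slot, and its order depends only on the selected set.  Leftover items are
read through a buffer, as in Lemma~\ref{lem:prefix}.
\end{proof}

\section{Seeded Distillation and Second-Order Rates}\label{sec:main}

We first combine the two reductions into a statement about binary errors.

\begin{theorem}[Identification from adaptive parities]\label{thm:binary}
There are absolute constants $C_0,n_0$ such that the following holds for all
$n\geq n_0$, $p\in[0,1]$ and $0<\omega\leq1$.  There is a parity circuit with
at most $C_0n(\log^*n)^2$ gates that outputs a list of $\Bin(n,\omega)$
independent $\Ber(p)$ hidden bits with error probability at most $n^{-10}$.
It has at most $\omega nh(p)+n^{0.95}$ read gates, and
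\[
 \E R\leq\omega nh(p)+n^{2/5}.
\]
The length of the list is public.  The case $\omega=1$ is a list of exactly
$n$ bits.
\end{theorem}

\begin{proof}
Take the tree of Proposition~\ref{prop:exact}.  Round the label at each open
leaf and attach the tree of Proposition~\ref{prop:completion}.  The result has
$n^{0.39+o(1)}$ nodes and polylogarithmic depth and block lengths, so it is
admissible.  Build the circuit with the slot counts \eqref{eq:capacity}.

In the ideal run, order each list as the circuit would, using the order of
position if an array on its route is too small.  This rule satisfies the
ordering condition.  On the event in Theorem~\ref{thm:de}(1), induction along
the execution shows that every call returns the true bits.  The circuit then
agrees with the ideal run and is correct.

The extra $n^{0.55}$ slots per array cost
$n^{0.395+0.55}\log^{O(1)}n=o(n)$ gates altogether.  The remaining cost of the
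first tree is $O(n\log^*n)$ per unit weight, and its weight is $O(\log^*n)$.
The attached trees have total weight $O(\log^{-5}n)$ and cost $O(n\log^4n)$ per
unit weight, which is $o(n)$ in total.  This proves the size bound.

Read gates occur only at read leaves and in the buffers for leftover items.
By Theorem~\ref{thm:de}(2), their number is at most
\[
 \omega nh(p)+2n^{0.395}+n^{0.945}+n^{0.396}\leq\omega nh(p)+n^{0.95}.
\]
The exceptional event therefore adds at most $2n\cdot n^{-17}$ to the mean in
Theorem~\ref{thm:de}(3).
\end{proof}

The next theorem is the main result.  It supplies the perfect pairs assumed in
Proposition~\ref{prop:breeding} from a small seed that grows block by block.

\begin{theorem}[Hashing bound with two-way communication]\label{thm:main}
There is an absolute constant $C$ with the following property.  Let $P$ be a
qubit Pauli distribution with $H(P)<1$, and let $n\geq n_1(P)$.  There is a
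protocol with $n$ channel uses, two-way classical communication, no prior
entanglement, and at most $Cn(\log^*n)^2$ gates that outputs a public number
$K$ and $K$ pairs.  Except with probability $n^{-2}$, all these pairs are
perfect.  Moreover,
\begin{equation}
 \E\,|K-n+\imath(\ve)|=O_P(n^{2/5}).\label{eq:yield}
\end{equation}
In particular, $\E K\geq n(1-H(P))-O_P(n^{2/5})$.
\end{theorem}

\begin{proof}
Write $H=H(P)$, and consider a block of $m$ noisy pairs with $m$ large.
Identify $\ve_X$ by Theorem~\ref{thm:binary}.  For each $a\in\F_2$ of positive
probability, pack the bits $e_{Z,i}$ with $e_{X,i}=a$.  They form a list of
independent identically distributed bits whose length is binomial with
$\omega=\Pr[e_{X,1}=a]$.  Apply Theorem~\ref{thm:binary} to each such list.
By the chain rule, the resulting Pauli parity circuit has at most
\[
 q(m)=mH+3m^{0.95}
\]
read gates, and its mean number of reads is at most $mH+4m^{2/5}$.  Its size is
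$O(m(\log^*m)^2)$ and its error probability is at most $3m^{-10}$.  By
Proposition~\ref{prop:kraft}, its number of reads differs from the
self-information of the block by $O(m^{2/5})$ in mean absolute value.

We next make the seed.  Since $H<1$, the hashing protocol of \cite{BDSW} turns
$O_P(1)$ noisy pairs into one pair whose Pauli error probability is at most
$1/42$.  One-way distillation with the seven-qubit code \cite{BDSW,Steane}
turns seven independent pairs of error probability $\eta$ into one of error
probability at most $21\eta^2$.  After $\lceil\log(4\log n)\rceil$ levels, the
error probability is at most $n^{-4}$.  We make
$m_0=\lceil n^{0.3}\rceil$ such pairs, using $O_P(n^{0.3}\log^3n)$ channel uses
and gates.  They form the initial \emph{pool}.

Repeat the following while at least $m_0$ noisy pairs remain.  Let $m$ be the
smaller of the pool size and the number of remaining noisy pairs.  For large
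$n$ we have $q(m)\leq(1+H)m/2$.  Remove one pair from the pool for each read
gate of the length-$m$ circuit, and apply Proposition~\ref{prop:breeding}.
Add the $m$ corrected pairs to the pool.  Set aside, with public marks, the
pairs whose reads were not executed.

The pool grows by at least $(1-H)m/2$ in each repetition.  Its size and its
positions do not depend on measurement outcomes, so this schedule is a fixed
circuit.  The block lengths $m_j$ are at least $m_0$ and grow geometrically,
except possibly the last.  Hence there are $O_P(\log n)$ blocks, and
$\sum_jm_j^{2/5}=O_P(n^{2/5})$.  The probability that a seed pair or a block
fails is at most
\[
 m_0n^{-4}+O_P(m_0^{-10}\log n)\leq n^{-2}.
\]

At the end, pack the pool and the unused marked pairs into the first output
positions.  There are at most $n$ positions to pack.  If $S$ is the linear map
of the packing network, then $S^{\mathsf T}$ is that of the reversed network,
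and $S^{\mathsf T}S$ projects onto the marked positions.  Each party applies
\[
 \ket{\vx}\ket0\longmapsto\ket{\vx}\ket{S\vx}
 \longmapsto\ket{\vx+S^{\mathsf T}S\vx}\ket{S\vx},
\]
clearing the intermediate wires after each map.  This moves the marked qubits
with $O(n\log^*n)$ gates.

Since $\sum_jm_j\leq n$ and the seed costs $o(n)$ gates, the size bound holds
with an absolute constant.  Let $R_j$ be the number of reads that the parity
circuit executes on the error of block $j$.  When nothing fails,
$K=m_0+\sum_j(m_j-R_j)$.  The pairs outside the blocks number
$O_P(n^{0.3}\log^3n)$, and each has mean self-information less than one.  The
failure event changes $K$ by $O(n)$ with probability at most $n^{-2}$.  Summing
the block estimates proves \eqref{eq:yield}.
\end{proof}

Teleportation converts the output pairs into transmitted qubits with $O(n)$
further gates.  The error term in \eqref{eq:yield} is smaller than the
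fluctuation of $\imath(\ve)$, so it also determines the rate at a fixed output
length.

\begin{proposition}[Second-order rate]\label{prop:second}
Assume $H(P)<1$ and $V(P)>0$, and fix $0<\delta<1$.  For all large $n$, the
two-way protocol of Theorem~\ref{thm:main} delivers
\begin{equation}
 k=n(1-H(P))+\sqrt{nV(P)}\,\Phi^{-1}(\delta)-O_{P,\delta}(n^{0.45})
 \label{eq:second}
\end{equation}
perfect pairs with probability at least $1-\delta$, where $\Phi$ is the
standard normal distribution function.
\end{proposition}

\begin{proof}
By Markov's inequality, $K\geq n-\imath(\ve)-n^{0.45}$ except with probability
$O_P(n^{-0.05})$.  Take the last term of \eqref{eq:second} to be
$(c+1)n^{0.45}$ and round down.  The Berry--Esseen theorem gives
\[
 \Pr[K<k]\leq
 \Phi\!\left(\Phi^{-1}(\delta)-\frac{c\,n^{-0.05}}{\sqrt{V(P)}}\right)
 +O_P(n^{-0.05}).
\]
For a sufficiently large constant $c=c(P,\delta)$ and all large $n$, this is at
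most $\delta-n^{-2}$.  Keep the first $k$ output pairs.
\end{proof}

For the dephasing channel with flip probability $0<p<1/2$, the largest number
of Bell pairs obtainable with infidelity $\delta$ is
$n(1-h(p))+\sqrt{nV(P)}\,\Phi^{-1}(\delta)+O_{p,\delta}(\log n)$, even with
unrestricted computation and two-way classical communication \cite{TBR,WTB}.
The first two terms of \eqref{eq:second} are therefore optimal for this
channel.

\begin{remark}[Information reconciliation]
Let Alice hold a uniform $\vx\in\F_2^n$ and Bob hold $\vx+\ve$, where $\ve$ is
independent Bernoulli$(p)$ noise.  They can run the circuit of
Theorem~\ref{thm:binary} on their strings, each announcing one bit per executed
read.  Bob learns $\vx$ except with probability $n^{-10}$.  The choice of
parities depends only on $\ve$.  Hence, given the whole transcript and $\ve$,
the string $\vx$ is uniform on an affine space of dimension at least $n-R$.
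This is interactive reconciliation with mean leakage at most $nh(p)+n^{2/5}$
and $O(n(\log^*n)^2)$ Boolean gates.
\end{remark}

\section{Conclusion and Future Work}

With two-way classical communication, the hashing bound of every qubit Pauli
channel with $H(P)<1$ is attained at $O((\log^*n)^2)$ gates per channel use.
The statement concerns finite circuits, block error, and the actual yield after
the seed is paid for.  The same circuits lose only $O(n^{2/5})$ pairs relative
to the self-information of the error, which makes them second-order optimal
for dephasing.

One factor $\log^*n$ comes from packing and the other from the successive hash
steps.  We do not know whether either can be removed.  The exponent $2/5$ and
the constants have not been optimized, and the lengths required by the proof
are far beyond practical values.  The theorems assert the existence of circuits
for each $P$ and $n$, and do not bound the time needed to find them.

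Interaction enters when both parties regroup their bits according to earlier
answers.  A fixed stabilizer code cannot do this.  Whether a one-way code, such
as a coupled MN/HA CSS code, can reach the hashing bound of a noisy Pauli
channel at a comparable total gate count remains open.

\end{document}
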